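# Sharp target risk bounds from cyclical monotonicity under generalized target shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unsupervised domain adaptation when class conditionals and class proportions both change. For cyclically monotone conditionals, Kirchmeyer et al. (2022) state a bound on the target risk with three terms: a classification loss, a Wasserstein alignment loss and an unobservable label term. The last two are divided by the smallest class proportion $p_{\min}$. We show that this bound fails without a further hypothesis. The missing quantity is a Cheeger-type constant $\kappa$ of the target classes. When $\kappa$ is finite, the label term can be removed. Below an explicit threshold the factor $1/p_{\min}$ disappears too, and the target risk is at most $\kappa$ times the observable loss. Without any threshold, a total variation label term allows us to replace $1/p_{\min}$, which is at least the number of classes $K$, by a factor logarithmic in $K$. The constant $\kappa$ is exact, and the threshold and the logarithmic factor are optimal up to universal constants.

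## 1 Introduction

In unsupervised domain adaptation (UDA), labels are available on a source domain and predictions are needed on a target domain. Generalized target shift (GeTarS; Zhang et al., 2013) lets both the class conditionals and the class proportions differ. A common strategy is to transform and reweight the source until its latent marginal is close to that of the target (Tachet des Combes et al., 2020; Rakotomamonjy et al., 2020). Justifying this strategy requires passing from marginals, which are observed, to conditionals, which are not.

The main theorem for the OSTAR method (Kirchmeyer et al., 2022) makes this step through cyclical monotonicity: pairing equal labels should be an optimal assignment between conditionals. It has three limitations. First, one of its terms depends on target labels. Second, its constants grow at least linearly with the number of classes. Third, as we show, cyclical monotonicity alone does not imply it. Our contributions address all three.

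- We give a counterexample and introduce a splitting constant $\kappa$ that excludes it. For separated target classes, $\kappa<\infty$ is necessary and sufficient for a bound that is linear in the observable losses.
- We prove such a bound. It does not depend on the dimension or the diameter of the latent space. For small losses, its constant does not depend on the proportions or the number of classes either.
- We prove a second bound, valid for all losses, whose constant is logarithmic in $K$ and free of $p_{\min}$.
- We prove matching lower bounds.

Section 2 sets up the problem, Section 3 states the results and Section 4 discusses earlier work. Proofs are in Appendix A.

## 2 Proposed approach

### 2.1 Problem definition

The latent space $(\mathcal Z,d)$ is a Polish metric space, for instance a Euclidean space, and the labels are $1,\dots,K$. We write $\mu h=\int h\,d\mu$ and denote the Wasserstein distances by $W_r$.

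The target $T$ has conditionals $T_k$, proportions $q_k$ and marginal $\bar T=\sum_kq_kT_k$. The labelled domain $N$ has conditionals $N_k$, proportions $p_k\ge p_{\min}>0$ and marginal $\bar N$. In OSTAR, $N$ is the mapped and reweighted source. Here it may be produced by any method. All conditionals have finite first moments.

The class $\mathcal H$ consists of the maps $f$ from $\mathcal Z$ to the probability simplex whose coordinates are $M$-Lipschitz. The risks are
$$\epsilon_N(f)=\sum_kp_kN_k(1-f_k),\qquad \epsilon_T(f)=\sum_kq_kT_k(1-f_k).$$
This is the 0/1 risk of predicting a label drawn from $f(z)$. For $K=2$ it is the risk used by Shen et al. (2018), on whose inequality the OSTAR analysis relies. The argmax rule has at most twice this risk.

We want to control $\epsilon_T(f)$ by the **observable loss**
$$\mathcal J=\epsilon_N(f)+M\,W_1(\bar N,\bar T),$$
which involves no target labels.

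### 2.2 What marginal alignment misses

We call $N$ and $T$ *$W_r$-cyclically monotone* if
$$\sum_kW_r(N_k,T_k)\le\sum_kW_r(N_k,T_{\pi(k)})\quad\text{for every permutation }\pi.$$
Under cyclical monotonicity, Theorem 1 of Kirchmeyer et al. (2022) states that
$$\epsilon_T(f)\le\epsilon_N(f)+\frac{2M}{p_{\min}}W_1(\bar N,\bar T)+2M\Big(1+\frac1{p_{\min}}\Big)L,\qquad L=W_1\Big(\bar T,\sum_kp_kT_k\Big).\tag{1}$$

**Proposition 1 (Counterexample).** There are domains on $\mathbb R$ with three equally likely classes, $W_r$-cyclically monotone for every $r\ge1$, and a classifier with $\epsilon_T(f)=1$ for which the right side of (1) is zero.

In this example the classes of each domain are disjoint, and $f$ is deterministic on the data. The failure is therefore unrelated to class overlap or to our definition of risk. The proof of (1) invokes Proposition 2 of Rakotomamonjy et al. (2020), in which each conditional is transported as a single atom. A transport between marginals can instead cut conditionals into pieces.

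### 2.3 Assumptions

**Assumption 1 (Cyclical monotonicity).** $N$ and $T$ are $W_1$-cyclically monotone.

This condition is due to Rakotomamonjy et al. (2020). The proof of (1) uses it with $W_1$, while Assumption 3 of Kirchmeyer et al. states it with $W_2$. Section 3.1 also treats the $W_2$ version.

For a probability measure $\mu$, let $\kappa(\mu)\in[1,\infty]$ be the smallest constant such that
$$\min(\mu h,\,1-\mu h)\le\kappa(\mu)\;\mu\big[\min(h,1-h)\big]\quad\text{for all $M$-Lipschitz }h:\mathcal Z\to[0,1].\tag{2}$$

**Assumption 2 (Finite splitting constant on $T$).** $\kappa:=\max_k\kappa(T_k)<\infty$.

Inequality (2) says that a classifier which splits a target class must be uncertain on part of it. It is a functional analogue of the expansion assumption of Wei et al. (2021). It does not constrain $N$, and it allows the target classes to overlap. Below, $|\nabla g|$ is the local Lipschitz slope of $g$.

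**Proposition 2 (Examples).**

1. If the support of $\mu$ has diameter at most $\omega/M$ with $\omega<1$, then $\kappa(\mu)\le1/(1-\omega)$.
2. If $\mu|g-\operatorname{med}g|\le\sigma\,\mu|\nabla g|$ for all Lipschitz $g$ (Cheeger inequality), then $\kappa(\mu)\le1+8M\sigma$.
3. If $\operatorname{Var}_\mu g\le\sigma^2\mu|\nabla g|^2$ for all Lipschitz $g$ (Poincaré inequality), then $\kappa(\mu)\le3+128M^2\sigma^2$.

Every log-concave probability measure on a Euclidean space satisfies a Cheeger inequality (Bobkov, 1999). Assumption 2 thus covers log-concave classes and their images under Lipschitz encoders.

## 3 Theoretical results

### 3.1 Upper bounds on the target risk

Let $D=\max_{j,k}W_1(T_j,T_k)$ be the *spread* of the target classes, and set
$$B=\kappa(1+\log\kappa),\qquad\Lambda=B+\min(K,MD),\qquad\Gamma=\Lambda\Big(1+\log_+\frac K\Lambda\Big).$$
Then $\Gamma\le(B+MD)(1+\log K)$, and $\Gamma\le B+K$ whatever the spread.

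**Theorem 1 (Target risk).** Under Assumptions 1 and 2, every $f\in\mathcal H$ satisfies the following.

**(a)** If $\mathcal J\le p_{\min}/(750\kappa B)$, then
$$\epsilon_T(f)\le\kappa\,\mathcal J\qquad\text{and}\qquad\mathrm{TV}(p,q)\le(1+\kappa)\,\mathcal J.$$

**(b)** For every value of $\mathcal J$,
$$\epsilon_T(f)\le\frac{750\,\kappa B}{p_{\min}}\,\mathcal J.$$

**(c)** For every value of $\mathcal J$,
$$\epsilon_T(f)\le750\,\Gamma\,\big(3\kappa\,\mathcal J+\mathrm{TV}(p,q)\big).$$

If Assumption 1 is replaced by $W_2$-cyclical monotonicity and $\bar D=\max(1,M\operatorname{diam}\mathcal Z)$ is finite, the three statements hold with $B$ replaced by $\bar D^2$ and $MD$ by $\bar D$.

We compare these statements with (1). Part (b) has the same dependence on $p_{\min}$ and no label term. Part (a) also removes the factor $1/p_{\min}$, and shows that the proportions are recovered. For point-mass target classes, it reads $\epsilon_T\le\epsilon_N+MW_1(\bar N,\bar T)$. Part (c) is meant for many or rare classes. With matched proportions and bounded $\kappa$ and $MD$, it is informative for losses of order $1/\log K$. Bound (1) is vacuous as soon as $MW_1(\bar N,\bar T)\ge1/(2K)$.

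Unlike (1), our bounds put a factor in front of $\epsilon_N$. This is unavoidable, since the examples behind Theorem 2(i)–(iii) below have $\bar N=\bar T$.

The proof also shows, without Assumption 1, that $\mathcal J=0$ forces each $N_j$ to equal some $T_k$. Kirchmeyer et al. assume this property under the name conditional matching. Here it follows from zero loss and $\kappa<\infty$.

### 3.2 Optimality

In the next theorem, $\kappa$ and $D$ are prescribed numbers, and $B$ and $\Gamma$ are computed from them. An instance $(N,T,f)$ is *admissible* if it satisfies Assumption 1 and $\max_k\kappa(T_k)\le\kappa$. The letter $C$ denotes universal constants.

**Theorem 2 (Matching lower bounds).** Admissible instances with the following properties exist.

**(i)** For every $\kappa>1$: $p=q=(\frac12,\frac12)$ and $\epsilon_T(f)=\kappa\mathcal J$, with $\mathcal J>0$ arbitrarily small.

**(ii)** For every $\kappa\ge1$ and $m\in(0,\frac14]$: three classes in the Euclidean plane, $p_{\min}=m$, $\mathcal J\le Cm/(\kappa B)$ and $\epsilon_T(f)\ge\frac12$.

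**(iii)** For every $\kappa\ge1$, $K\ge3$ and $D\ge14B/M$: $K$ classes with spread at most $D$, $p=q$, $\mathcal J\le C/(\kappa\Gamma)$ and $\epsilon_T(f)\ge\frac12$.

**(iv)** For $\kappa=1$ and arbitrarily large $K$: a Euclidean instance with spread at most $3/M$, $p=q$, $\epsilon_N(f)=0$, $\mathcal J\le C/\log K$ and $\epsilon_T(f)=1$. It is $W_r$-cyclically monotone for every $r\ge1$.

By (i), the constant in Theorem 1(a) is exact. By (ii), the threshold in (a) and the constant in (b) have the optimal order. The worst-case risk therefore has a sharp transition at the scale
$$\mathcal J\asymp\frac{p_{\min}}{\kappa^2(1+\log\kappa)}.$$
It is at most $\kappa\mathcal J$ below this scale and can reach $\frac12$ a constant factor above it.

By (iii), the coefficient of $\mathcal J$ in (c) is optimal jointly in $\kappa$, $K$ and $D$ over the stated range. By (iv), the factor $\log K$ is needed on the alignment term even in Euclidean space. Letting $m\to0$ in (ii) shows that the total variation term cannot be dropped from (c).

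Finally, Assumption 2 is necessary for each individual target with separated classes.

**Proposition 3 (Necessity).** Suppose the supports of the $T_k$ are at mutual distances at least $2/M$, and $q_{\min}=\min_kq_k>0$. Let $C_T$ be the smallest constant such that $\epsilon_T(f)\le C_T\mathcal J$ for all $f\in\mathcal H$ and all $N$ satisfying Assumption 1 and $p_{\min}\ge q_{\min}/2$. Then
$$\kappa\le C_T\le1500\,\kappa B/q_{\min}.$$
In particular, $C_T$ is finite if and only if Assumption 2 holds.

## 4 Related work

**UDA.** Tachet des Combes et al. (2020) deduce conditional matching from marginal matching given the true class weights and a clustering common to both domains. Wu et al. (2019) exploit connected target clusters that overlap the source.

The closest ideas to our Assumption 2 come from self-training. Wei et al. (2021) show that expansion, together with a lower bound on class masses, recovers the classes up to a permutation. Cai et al. (2021) identify the labels, without a lower bound on masses, by assuming expansion of the union of each target component with its source counterpart. Our Lemma 1 adapts the majority-label argument of these two papers. We assume nothing about such unions, and the classifier may merge or permute classes. Our contribution is to determine how much of this cyclical monotonicity permits.

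**OT for UDA.** The Wasserstein bounds of Redko et al. (2017) and Shen et al. (2018) contain an ideal joint error. Rakotomamonjy et al. (2020) have terms that involve the target labelling function. More recent bounds contain an entanglement term (Koç et al., 2025) or a concept-shift term (Chen and Xia, 2026). These results do not use our assumptions, but their additive terms depend on target labels and need not vanish with the training loss. Theorem 1(a) and (b) have no such additive term.

## 5 Conclusion

Cyclical monotonicity controls the target risk once target classes cannot be split cheaply. The risk is then bounded by observable losses alone. With matched proportions, the optimal dependence on the number of classes is logarithmic at bounded spread.

Our results concern population quantities, and the two assumptions cannot be checked without target labels. The constant 750 is not optimized. The joint lower bound in Theorem 2(iii) uses non-Euclidean metrics, and we do not claim that the dependence on the diameter in the $W_2$ version is optimal.

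## Appendix A: Proofs

Rescaling the metric lets us choose $M$ freely. We write $\hat h=\min(h,1-h)$ and $c_{jk}=W_1(N_j,T_k)$, and denote basis vectors by $\mathbf e_k$.

Several examples use the following fact. If sets $A_1,\dots,A_K$ are at mutual distances at least 1 and $M=2$, then some $f\in\mathcal H$ *predicts $k$ on $A_k$*, meaning that $f=\mathbf e_k$ there. Indeed, take $f_k=(1-2d(\cdot,A_k))_+$ for $k\ge2$. At most one of these is nonzero at any point, so we may set $f_1=1-\max_{k\ge2}f_k$.

### A.1 Proof of Proposition 1

Let $(z_{12},z_{21},z_{13},z_{31},z_{23},z_{32})=(0,1,5,6,10,11)$. Both marginals are uniform on these six points. The point $z_{jk}$ has label $j$ in $N$ and label $k$ in $T$. Then $p=q$ is uniform and $L=W_1(\bar N,\bar T)=0$.

The map $z_{jk}\mapsto z_{kj}$ gives $W_r(N_j,T_j)\le1$. For distinct $j,k,l$, the atom $z_{jl}$ carries half of $N_j$ and is at distance at least 4 from the support of $T_k$. Hence $W_r(N_j,T_k)\ge2$, and cyclical monotonicity holds. A classifier predicting $j$ at every $z_{jk}$ has $\epsilon_N=0$ and $\epsilon_T=1$. ∎

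### A.2 Proof of Proposition 2

Inequality (2) is invariant under $h\mapsto1-h$, and $h=\hat h+2(h-\frac12)_+$.

1. Assume $m=\mu h\le\frac12$. Let $x$ and $y$ be the infimum and supremum of $h$ on the support, so that $y-x\le\omega$. Unless $x<\frac12<y$, (2) holds with constant 1. In the remaining case, convexity and the inequality $m-x\le(1-2x)m$ give
$$2\mu(h-\tfrac12)_+\le2(y-\tfrac12)\frac{m-x}{y-x}\le\frac{4(y-\frac12)(\frac12-x)}{y-x}\,m\le\omega m.$$
Hence $\mu\hat h\ge(1-\omega)m$.

2. Assume $\mu(h\le\frac12)\ge\frac12$, and let $g=\int_{1/2}^{\max(h,1/2)}(1-v)\,dv$. Then $g$ has median 0, $|\nabla g|\le M\hat h$ and $g\ge\frac14(h-\frac12)_+$. So $\mu h\le\mu\hat h+8\mu g\le(1+8M\sigma)\mu\hat h$.

3. With the same normalization, let $g=\int_{1/2}^{\max(h,1/2)}\sqrt{1-v}\,dv$. Since $g$ vanishes with probability at least $\frac12$, we have $\mu g^2\le2\operatorname{Var}_\mu g\le2M^2\sigma^2\mu\hat h$. Also $h\le3\hat h$ where $h\le\frac34$, and $g\ge\frac18$ elsewhere. Thus $h\le3\hat h+64g^2$, and integrating gives the claim. ∎

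### A.3 Proof of Theorem 1

Take $M=1$. For each $k$, choose a dominant label $\tau(k)\in\arg\max_jT_kf_j$ and put $r_k=1-T_kf_{\tau(k)}$.

**Lemma 1.** We have $\sum_kq_kr_k\le2\kappa\mathcal J$. If every $r_k\le\frac12$, then $\sum_kq_kr_k\le\kappa\mathcal J$.

*Proof.* The function $u=1-\max_jf_j$ is 1-Lipschitz and $\bar Nu\le\epsilon_N(f)$, so $\bar Tu\le\mathcal J$. Pointwise, $\hat f_j\le u$ for each $j$, and $\sum_j\hat f_j\le2u$.

If $r_k\le\frac12$, applying (2) to $f_{\tau(k)}$ gives $r_k\le\kappa T_ku$. Otherwise $T_kf_j<\frac12$ for all $j$, and summing (2) over $j$ gives $r_k\le1\le2\kappa T_ku$. Average with weights $q_k$. ∎

The next lemma compares two transport costs. Both may be arbitrarily large, because $\lambda$ may have distant outliers. Their difference is nevertheless controlled.

**Lemma 2.** Let $\lambda,\mu,\nu$ be probability measures with finite first moments and $\kappa(\mu),\kappa(\nu)\le\kappa$. Suppose a coupling $(U,V)$ of $\lambda$ and $\mu$ has $\mathbb E\min(1,d(U,V))\le\xi$. Then
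$$W_1(\lambda,\nu)-W_1(\lambda,\mu)\ge(1-2\xi)\,W_1(\mu,\nu)-48B\xi-\tfrac1{16}.$$

*Proof.* We first derive concentration by an iteration in the style of Gromov and Milman (1983). Let $g$ be 1-Lipschitz with $\mu$-median 0, and let $Q(t)=\mu(g>t)$. For $t\ge0$, applying (2) to $\min(1,(g-t)_+)$ gives
$$Q(t+1)\le\tfrac\kappa2\big(Q(t)-Q(t+1)\big).$$
So $Q(t+1)\le Q(t)/(1+2/\kappa)\le e^{-1/\kappa}Q(t)$. Treating $-g$ in the same way yields $\mu(|g|>t)\le e^{-(t-1)/\kappa}$. With $R=1+\kappa\log(64\kappa)\le6B$, integration gives
$$\mu|g|\le R,\qquad\mu(|g|-R)_+\le\tfrac1{64}.\tag{3}$$
The same holds for $\nu$.

By gluing, add a variable $V'\sim\nu$ such that $(U,V')$ is optimal for $W_1(\lambda,\nu)$. Put
$$A=\{d(U,V)>1\},\qquad a=\mathbb P(A),\qquad w=\mathbb E[d(U,V);A^c],$$
so that $a+w\le\xi$. Let $\lambda_A,\mu_A,\nu_A$ be the unnormalized laws of $U,V,V'$ on $A$, and likewise on $A^c$. For measures of equal mass, let $\|\alpha-\beta\|=\sup_g(\alpha g-\beta g)$ over 1-Lipschitz $g$. Set $s=W_1(\mu,\nu)$ and $S=\|\mu_A-\nu_A\|$.

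Since $\|\lambda_{A^c}-\mu_{A^c}\|\le w$, Kantorovich duality and the triangle inequality give
$$W_1(\lambda,\nu)\ge\|\lambda_A-\nu_A\|+\|\lambda_{A^c}-\nu_{A^c}\|\ge\big(W_1(\lambda,\mu)-w-S\big)+(s-S-w).$$

It remains to bound $S$. Let $g$ be 1-Lipschitz, with medians $m_\mu$ and $m_\nu$. By (3), $|m_\mu-m_\nu|\le s+2R$. Also by (3), each of $\mu_A|g-m_\mu|$ and $\nu_A|g-m_\nu|$ is at most $aR+\frac1{64}$. Hence $S\le as+4aR+\frac1{32}$, and
$$W_1(\lambda,\nu)-W_1(\lambda,\mu)\ge(1-2a)s-8aR-2w-\tfrac1{16}.$$
The claim follows from $a+w\le\xi$ and $1\le R\le6B$. ∎

**A joint coupling.** Couple $(Z,Y)\sim N$ and $(Z',Y')\sim T$ so that $\mathbb E\,d(Z,Z')=W_1(\bar N,\bar T)$. Define
$$X=\big(1-f_Y(Z)\big)+d(Z,Z')+\big(1-f_{\tau(Y')}(Z')\big),\qquad\eta=3\kappa\mathcal J.$$
If $Y\ne\tau(Y')$, then $f_Y(Z')+f_{\tau(Y')}(Z')\le1$, and therefore $X\ge1$. By Lemma 1,
$$\mathbb P\big(Y\ne\tau(Y')\big)\le\mathbb EX=\mathcal J+\sum_kq_kr_k\le\eta.\tag{4}$$
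In particular, if $\mathcal J=0$, then $Z=Z'$ and $Y=\tau(Y')$ almost surely. The map $\tau$ is then onto, hence bijective, and $N_{\tau(k)}=T_k$. This is the conditional matching claimed in Section 3.1.

For $q_k>0$, define the relative defect and the gain of class $k$ by
$$\xi_k=\frac{\mathbb E[X;Y'=k]+\mathbb P(Y=\tau(k),\,Y'\ne k)}{q_k},\qquad\gamma_k=c_{\tau(k)\tau(k)}-c_{\tau(k)k}.$$
Note that $r_k\le\xi_k$. Let $F$ be the set of fixed points of $\tau$.

**Lemma 3.** If $\tau(k)\notin F$ and $\xi_k\le\frac18$, then $\gamma_k\ge\frac15-48B\xi_k$.

*Proof.* Let $j=\tau(k)$, $E=\{Y=j,Y'=k\}$ and $m=\max(p_j,q_k)$. The unnormalized law of $(Z,Z')$ on $E$, divided by $m$, has marginals dominated by $N_j$ and $T_k$. Complete it to a coupling of these two measures. Its cost for $\min(1,d)$ is at most
$$\frac{\mathbb E[d(Z,Z');E]+m-\mathbb P(E)}m\le\frac{\mathbb E[X;E]+\mathbb P(Y\ne j,Y'=k)+\mathbb P(Y=j,Y'\ne k)}{q_k}\le\xi_k.$$
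Since $\tau(j)\ne j$, we have $T_jf_j\le\frac12$. On the other hand $T_kf_j=1-r_k\ge\frac78$. So $W_1(T_k,T_j)\ge\frac38$. Lemma 2 with $(\lambda,\mu,\nu)=(N_j,T_k,T_j)$ gives
$$\gamma_k\ge\tfrac34\cdot\tfrac38-\tfrac1{16}-48B\xi_k\ge\tfrac15-48B\xi_k.\qquad∎$$

**Proof of (a).** Here $\eta\le p_{\min}/(250B)$. By (4), a label outside the range of $\tau$ would have $p_j\le\eta$. So $\tau$ is a permutation.

Consequently $X\ge1$ on $\{Y=\tau(k),Y'\ne k\}$. This gives $q_k\xi_k\le\mathbb EX\le\eta$ and $q_k\ge p_{\min}-\eta$, so $\xi_k\le1/(249B)$ for every $k$.

If $k\notin F$, then $\tau(k)\notin F$, and Lemma 3 gives $\gamma_k>0$. If $k\in F$, then $\gamma_k=0$. Assumption 1 gives $\sum_k\gamma_k\le0$, so $\tau$ is the identity.

All $r_k$ are at most $\frac12$, so Lemma 1 gives $\epsilon_T(f)=\sum_kq_kr_k\le\kappa\mathcal J$. By (4), $\mathrm{TV}(p,q)\le\mathbb P(Y\ne Y')\le(1+\kappa)\mathcal J$. ∎

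**Proof of (b).** Either (a) applies, or the right side of (b) exceeds 1. ∎

**Proof of (c).** Let $\theta=\eta+\mathrm{TV}(p,q)$. By (a), we may assume $\theta>0$. For every set of labels $A$, (4) gives
$$q(\tau^{-1}A)\le p(A)+\eta\le q(A)+\theta.\tag{5}$$
Order the labels so that $q_1\ge\dots\ge q_K$, and put
$$t=\Lambda\theta/K,\qquad H=\{k:q_k>t\},\qquad\Xi=\theta\big(3+\log_+(K/\Lambda)\big).$$

*Step 1: merged classes have small mass.* Let $I$ be the set of $k\in H$ that are the smallest element of their fibre under $\tau$. Then $\tau$ is injective on $I$.

Let $k$ be the $i$-th smallest element of $H\setminus I$. The set $\tau(\{1,\dots,k\})$ has $k-i$ elements, so (5) gives
$$q_1+\dots+q_k\le q_1+\dots+q_{k-i}+\theta.$$
Therefore $q_k\le\theta/i$. Since $q_k>t$, we also have $i<K/\Lambda$. Summing the harmonic series gives
$$q(H\setminus I)\le\Xi-2\theta.\tag{6}$$

*Step 2: the total defect is small.* The set $H$ consists of the heaviest labels and $|\tau(I)|\le|H|$. Hence $p(\tau(I))\le q(H)+\mathrm{TV}(p,q)$. By (4) and (6),
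$$\sum_{k\in I}q_k\xi_k\le\eta+p(\tau(I))-\mathbb P\big(Y'\in I,\,Y=\tau(Y')\big)\le2\theta+q(H\setminus I)\le\Xi.\tag{7}$$
Define
$$G=\{k\in I:\tau(k)\notin F,\ \xi_k\le\tfrac18\},\qquad O=H\setminus(F\cup G).$$
An element of $O$ lies in $H\setminus I$, or lies in $\tau^{-1}(F)\setminus F$, or lies in $I$ and has $\xi_k>\frac18$. By (6), (5) and (7) respectively,
$$q(O)\le(\Xi-2\theta)+\theta+8\Xi=9\Xi-\theta.\tag{8}$$

*Step 3: chains of relabelled classes.* For $v\ge t$, let $G_v=\{k\in G:q_k>v\}$. Since $\tau$ is injective on $G_v$, this set decomposes into cycles and maximal paths of $\tau$. The number of paths is $n_v=|\{k\in G_v:\tau(k)\notin G_v\}|$.

On a cycle, Assumption 1 gives $\sum\gamma_k\le0$. For a path $k_1,\dots,k_n$, let $k_{n+1}=\tau(k_n)$. Apply Assumption 1 to the cyclic permutation sending $k_{i+1}$ to $k_i$ and $k_1$ to $k_{n+1}$. This gives
$$\sum_{i=1}^n\gamma_{k_i}\le c_{k_1k_{n+1}}-c_{k_1k_1}\le D.$$
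By Lemma 3, a cycle has length at most $240B\sum\xi_k$ and a path has length at most $240B\sum\xi_k+5D$, with sums over its elements. A path also has length at most $K$. Hence
$$|G_v|\le240B\sum_{k\in G_v}\xi_k+5\min(K,D)\,n_v.\tag{9}$$

*Step 4: integration over $v$.* Consider the contribution of $k\in G$ to $\int_t^\infty n_v\,dv$. If $\tau(k)\in G$, it is $(q_k-q_{\tau(k)})_+$. Otherwise it is
$$q_k-t\le(q_k-q_{\tau(k)})_++(q_{\tau(k)}-t)_+,$$
and the last term vanishes unless $\tau(k)\in O$.

Apply (5) to the image of $\{k\in G:q_k>q_{\tau(k)}\}$. By injectivity, this gives $\sum_{k\in G}(q_k-q_{\tau(k)})_+\le\theta$. With (8), we obtain $\int_t^\infty n_v\,dv\le\theta+q(O)\le9\Xi$. Integrating (9) and using (7),
$$\sum_{k\in G}(q_k-t)\le240B\,\Xi+45\min(K,D)\,\Xi\le240\Lambda\Xi.$$

The classes in $F$ contribute $\sum_{k\in F}q_kr_k\le\theta$ to the risk. Every other class contributes at most its mass. Therefore
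$$\epsilon_T(f)\le\theta+q(O)+Kt+\sum_{k\in G}(q_k-t)\le9\Xi+\Lambda\theta+240\Lambda\Xi\le250\Lambda\Xi\le750\,\Gamma\theta.\qquad∎$$

**The $W_2$ version.** Redefine $c_{jk}=W_2(N_j,T_k)$. Since $d^2\le\bar D^2\min(1,d)$, the coupling in Lemma 3 gives $c_{jk}\le\bar D\sqrt{\xi_k}$. The triangle inequality gives $c_{jj}\ge\frac38-c_{jk}$. So
$$\gamma_k\ge\tfrac38-2\bar D\sqrt{\xi_k}\ge\tfrac14-8\bar D^2\xi_k,$$
and Lemma 3 holds with $B=\bar D^2$. Elsewhere, the costs enter only through cyclical monotonicity and the bound $c_{jk}-c_{jj}\le\bar D$. The rest of the proof is unchanged. ∎

### A.4 Proof of Theorem 2

**(i)** Take $\mathcal Z=[0,1]$, $M=1$ and $f(z)=(1-z,z)$. Let $\omega=\kappa/(1+\kappa)$ and $0<t\le(\kappa-1)/(2\kappa)$. Set
$$T_1=(1-t)\delta_0+t\delta_\omega,\qquad N_1=(1-t)\delta_0+t\delta_{1-\omega},$$
and let $T_2,N_2$ be their images under $z\mapsto1-z$.

Then $\bar N=\bar T$, $\mathcal J=t(1-\omega)$ and $\epsilon_T(f)=t\omega=\kappa\mathcal J$. The diagonal costs are at most $t$. Comparing means shows that the other costs are at least $1-t$. So Assumption 1 holds.

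To check (2) for $T_1$, write $x=h(0)$ and $y=h(\omega)\le x+\omega$, and assume $x\le\frac12$. If $y\le\frac12$, then $T_1h=T_1\hat h$. Otherwise
$$T_1h-\kappa T_1\hat h=t(1+\kappa)(y-\omega)-(\kappa-1)(1-t)x\le(2\kappa t-\kappa+1)x\le0.$$
The case of $T_2$ is symmetric.

**(ii)** If $\kappa<120$, let all conditionals be the same point mass. Take $f\equiv\mathbf e_3$, $p=(m,m,1-2m)$ and $q$ uniform. Then $\mathcal J=2m$ and $\epsilon_T(f)=\frac23$, which suffices because $\kappa B$ is bounded.

If $\kappa\ge120$, take $M=2$ and
$$\sigma=\frac{\kappa-1}{16}\ge e^2,\qquad\alpha=\frac2{\sigma\log\sigma}\le e^{-2},\qquad R=\sigma\log\frac1\alpha.$$
These satisfy $2\le\alpha R\le4$. Let $U$ be exponential with mean $\sigma$, so that $\mathbb P(U>R)=\alpha$. For $i=0,1,2$, let $\beta_i$ be the law of $(U,i)$ given $U\le R$. Let $\beta_*$ be the law of $(U,0)$ given $U>R$. For $0<a\le1/(3-2\alpha)$, define the domains as follows.

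| $k$ | $T_k$ | $q_k$ | $N_k$ | $p_k$ |
|---|---|---|---|---|
| 1 | $(1-\alpha)\beta_0+\alpha\beta_*$ | $a$ | $(1-\alpha)\beta_2+\alpha\beta_*$ | $a$ |
| 2 | $\beta_1$ | $1-(2-\alpha)a$ | $\beta_0$ | $(1-\alpha)a$ |
| 3 | $\beta_2$ | $(1-\alpha)a$ | $\beta_1$ | $1-(2-\alpha)a$ |

Then $\bar N=\bar T$ and $p_{\min}=(1-\alpha)a$.

*Splitting constant.* Each $T_k$ is an exponential or truncated exponential law on a horizontal line. Its distribution function $\Phi$ satisfies $1-\Phi\le\sigma\Phi'$ on the support. Along that line,
$$T_k|g-\operatorname{med}g|\le T_k|g-g(0)|\le\int|g'|(1-\Phi)\le\sigma\,T_k|g'|.$$
Proposition 2 gives $\kappa(T_k)\le1+16\sigma=\kappa$.

*Cyclical monotonicity.* The mean first coordinate under $T_1$ and $N_1$ exceeds that under each $\beta_i$ by $\alpha R/(1-\alpha)\in[2,5]$. So the off-diagonal costs in row 1 and column 1 are at least 2, and any permutation that moves 1 costs at least 4. The identity costs at most $2+1+1$. Swapping 2 and 3 leaves the cost unchanged. Hence Assumption 1 holds. Since $T_1$ stochastically dominates $\beta_0$, we also have $W_1(T_1,\beta_0)\le5$, so the spread is at most 7.

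*Risks.* Let $f$ predict 2 on the support of $\beta_0$ and 3 on that of $\beta_1$. Let it predict 1 on the support of $\beta_2$ and on $[R+1,\infty)\times\{0\}$. On $N$ it errs only within $(R,R+1)\times\{0\}$. Thus $\mathcal J\le a\alpha/\sigma\le Ca/(\kappa B)$, while $\epsilon_T(f)\ge1-\alpha$. Choose $a=m/(1-\alpha)$, which is allowed because $m\le\frac14$.

**(iii)** It suffices to construct an instance with at most $K$ classes and $\epsilon_T(f)\ge\frac23$. We can then duplicate a pair $(N_k,T_k)$ and transfer the same arbitrarily small mass to each duplicate in both domains. Assumption 1 is preserved, because a cycle through duplicated labels decomposes into simple cycles on the original labels.

If $K<\max(12,B)$, then $\Gamma\le13B$. Use the constructions of (ii), with $m=\frac13$ in the first and $a=1/(3-2\alpha)$ in the second. Both have $p=q$ and spread at most $14/M$.

Now suppose $K\ge\max(12,B)$, and take $M=1$. Let $\Lambda_0=\min(K,D)$ and $n=\lfloor\Lambda_0/12\rfloor\ge1$. Let $\ell\ge2$ be the largest integer with $n(3+\dots+3^\ell)\le K$. Then $\Lambda_0\le\Lambda\le2\Lambda_0\le48n$ and $K/\Lambda_0\le3^\ell$, so $\Gamma\le Cn\ell$.

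*The space.* Consider the words over $\{1,2,3\}$ of lengths $1,\dots,\ell$. Words of length 1 are *roots* and words of length $\ell$ are *leaves*. The children of a non-leaf are its three one-letter extensions. The children of a leaf are the three roots.

Each word $v$ carries a column of vertices $(v,1),\dots,(v,n)$, with consecutive vertices joined by unit edges. A *long* edge of length $3n$ joins $(v,1)$ to $(u,n)$ for each child $u$ of $v$. Use the path metric truncated at $6n$.

*The domains.* The classes are the vertices, with $p_{(v,i)}=q_{(v,i)}=3^{-|v|}/(n\ell)$ and $T_{(v,i)}=\delta_{(v,i)}$. For $i\ge2$, let $N_{(v,i)}=\delta_{(v,i-1)}$. Let $N_{(v,1)}$ be uniform on the three vertices $(u,n)$ with $u$ a child of $v$. Adding the masses at each vertex shows that $\bar N=\bar T$.

*Cyclical monotonicity.* We claim that $c_{jk}-c_{jj}\ge i'-i$ for $j=(v,i)$ and $k=(w,i')$. Summing this along a permutation gives Assumption 1.

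For $i\ge2$, we have $c_{jj}=1$, and $c_{jk}\ge i'-i+1$ because the second coordinate is 1-Lipschitz. For $i=1$, we have $c_{jj}\le3n$, so it is enough to show $c_{jk}\ge3n+i'-1$. There are two cases.

- Suppose $w$ is a child of $v$. No long edge joins siblings, so two atoms of $N_j$ are at distance $6n$ from $k$. Hence $c_{jk}\ge4n$.
- Otherwise, every path from an atom $(u,n)$ of $N_j$ to $k$ uses a long edge. With two long edges, its length is at least $6n$. With exactly one, it either descends all of column $u$ or climbs column $w$ from the bottom. It then uses at least $i'-1$ unit edges.

*Copies of the root tops.* Replace each vertex $(u,n)$, for $u$ a root, by $3^\ell$ copies indexed by the leaves. Copies of one vertex are at mutual distance $1-1/\kappa$, and are identified if $\kappa=1$. All other distances are inherited. Let $T_{(u,n)}$ be uniform on the copies of $(u,n)$. For a leaf $v$, let $N_{(v,1)}$ be uniform on the three copies indexed by $v$.

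The marginals still agree, and Proposition 2 gives $\kappa(T_k)\le\kappa$. Collapsing the copies is 1-Lipschitz, so the lower bounds on $c_{jk}$ persist. The bounds $c_{jj}\le1$ and $c_{jj}\le3n$ also persist. So Assumption 1 still holds. The spread is at most $6n\le D$.

*The classifier.* Fix a leaf $v_0$. On copies indexed by $v$, set $f=(1-\frac1\kappa)\mathbf e_{(v,1)}+\frac1\kappa\mathbf e_{(v_0,1)}$. Every other point lies in the support of exactly one $N_j$, and there we set $f=\mathbf e_j$. The coordinates of $f$ are 1-Lipschitz, and $\epsilon_T(f)=1$.

On $N$, only the classes $(v,1)$ with $v$ a leaf incur a loss. This loss is at most $1/\kappa$, and their total mass is $1/(n\ell)$. Hence $\mathcal J\le1/(\kappa n\ell)\le C/(\kappa\Gamma)$.

**(iv)** Take a rooted 6-ary tree with levels $0,\dots,\ell$, where $\ell\ge2$. Embed it by $y_{\rm root}=\mathbf e_{\rm root}$ and $y_u=\frac12y_v+\frac{\sqrt3}2\mathbf e_u$ for each child $u$ of $v$. Nodes at tree distance $i$ have inner product $2^{-i}$. So adjacent nodes are at distance 1, and all other distinct nodes are at distance between $\sqrt{3/2}$ and $\sqrt2$.

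The classes are the $K=(6^\ell-1)/5$ nodes of depth $|v|<\ell$. Let $p_v=q_v=6^{-|v|}/\ell$ and $T_v=\delta_{y_v}$, and let $N_v$ be uniform on the children of $v$. Then $\kappa=1$ and $W_r(N_v,T_v)=1$.

Moreover $W_r(N_v,T_w)\ge1$ for all $w$. If $w$ is a child of $v$, this follows from $\frac56\sqrt{3/2}>1$. Otherwise every atom of $N_v$ is at distance at least 1 from $y_w$. So cyclical monotonicity holds for every $r$.

The marginals agree on levels $1,\dots,\ell-1$, so $W_1(\bar N,\bar T)\le\sqrt2/\ell$. With $M=2$, let $f$ predict the parent at each non-root node, and any non-root label at the root. Then $\epsilon_N(f)=0$, $\epsilon_T(f)=1$ and $\mathcal J\le3/\ell\le C/\log K$. ∎

### A.5 Proof of Proposition 3

The upper bound is Theorem 1(b). For the lower bound, it suffices by symmetry to prove (2) for $T_1$ with constant $C_T$. Take an $M$-Lipschitz $h:\mathcal Z\to[0,1]$. Replacing $h$ by $1-h$ if necessary, assume $T_1(h>\frac12)\le\frac12$.

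Set $f=(1-h)\mathbf e_1+h\mathbf e_2$ on the support of $T_1$, and $f=\mathbf e_k$ on the support of $T_k$ for $k\ge2$. For $k\ge2$, extend $f_k$ by
$$f_k(z)=\sup_x\big(f_k(x)-Md(x,z)\big)_+,$$
where $x$ ranges over the union of the supports. By separation, at most one of these functions is positive at any point. Setting $f_1=1-\max_{k\ge2}f_k$ therefore gives $f\in\mathcal H$.

Obtain $N$ from $T$ by giving label 2 to the points of class 1 where $h>\frac12$. Then $\bar N=\bar T$, $p_{\min}\ge q_{\min}/2$ and $\mathcal J=q_1T_1\hat h$.

Now permute the labels of $N$ and the coordinates of $f$ together, according to an optimal assignment for the costs $c_{jk}$. This makes Assumption 1 hold and leaves $\mathcal J$ unchanged. On the support of $T_1$, the new first coordinate of $f$ is $h$, $1-h$ or 0. Hence
$$q_1\min(T_1h,\,1-T_1h)\le\epsilon_T(f)\le C_T\,q_1T_1\hat h,$$
which is (2) with constant $C_T$. ∎
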